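\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\td}{\mathrm{d}_{\mathrm{TD}}}
\newcommand{\err}{\epsilon^{\star}_{\mathrm{Cl}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator*{\Ex}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{A Short Proof that Stabilizer States are Hard to Clone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bansal, Caro and Mahajan proved that approximately cloning an $n$-qubit stabilizer state takes $\Theta(n)$ copies. They show that turning $t<\lfloor n/3\rfloor$ copies into $t+1$ has error at least $0.28-o(1)$, by reducing cloning to learning and bounding the success probability of learning from both sides.

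We give a direct proof in which learning plays no part. It consists of Parseval's identity, the Cauchy--Schwarz inequality, and the observation that adding a random matrix $xx^T$ to a symmetric binary matrix of low rank almost always raises the rank. The bound obtained is also stronger: for all $n$ and $t$, the error is at least $1-2^{t+2-n}$. Together with a known learning algorithm, this shows that the sample complexity of cloning is $n+O(1)$ at every fixed error in $(0,1)$.
\end{abstract}

\tableofcontents

\section{Introduction}

An unknown quantum state cannot be copied exactly~\cite{WZ82,Die82}, and for arbitrary pure states even approximate copying needs a number of input copies proportional to the dimension~\cite{Wer98}. A promise on the state can lower this cost enormously. An $n$-qubit stabilizer state, for instance, can be identified from $O(n)$ copies~\cite{Mon17} and then prepared as often as one likes. Bansal, Caro and Mahajan~\cite{BCM26} proved that, at small constant error, no cloner beats this strategy by more than a constant factor.

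Later work has moved in two directions. The sample complexity of \emph{learning} stabilizer states is now known to be $n+O(1)$~\cite{CCLW26,HL26}. Cloning has been analysed for other families, including Gaussian states and states with unrestricted phases~\cite{HLVG26,HLLZ26}. For cloning stabilizer states, the only linear lower bound we know of is still that of~\cite{BCM26}. It is indirect: it finds an ensemble whose optimal identification probability jumps when a single copy is added. This suggests a question:
\begin{center}
\emph{Can one see that stabilizer states are hard to clone without analysing how to learn them?}
\end{center}
We show that one can. The direct argument is shorter, and it finds the right number of copies up to an additive constant.

\subsection{Framework}

We work in the model of~\cite{BCM26}. Let $\Stab_n$ be the set of pure $n$-qubit stabilizer states, let $\td(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and abbreviate $\ket\psi\bra\psi$ to $\psi$.

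\begin{definition}[Cloning error and sample complexity]
The optimal error in cloning stabilizer states from $t$ to $t+1$ copies is
\begin{equation}
\err(\Stab_n,t,t+1)=\min_\Lambda\ \max_{\psi\in\Stab_n}\td\big(\Lambda(\psi^{\otimes t}),\psi^{\otimes t+1}\big),
\end{equation}
where $\Lambda$ ranges over all quantum channels from $nt$ to $n(t+1)$ qubits. The sample complexity $N_\epsilon(n)$ is the least $t$ for which this error is at most $\epsilon$.
\end{definition}

Surplus output copies can be discarded, so a lower bound for producing one extra copy also holds for producing several.

\subsection{Overview of the Main Results}

The main theorem of~\cite[Section~4.1]{BCM26} states that
\begin{equation}\label{eq:bcm}
\err(\Stab_n,t,t+1)\ge 0.28-O(2^{-n/3})\qquad\text{for all }t<\lfloor n/3\rfloor .
\end{equation}
We prove the following strengthening. (That paper also has separate results on sample amplification and on mixed states, which we neither use nor revisit.)

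\begin{theorem}[Stabilizer Cloning Lower Bound -- Informal]\label{thm:informal}
Every channel that tries to turn $t$ copies of an $n$-qubit stabilizer state into $t+1$ copies has error at least $1-2^{t+2-n}$, both in the worst case and on average.
\end{theorem}

This contains~\eqref{eq:bcm}. Indeed, $0\le t<\lfloor n/3\rfloor$ forces $n\ge3$ and $t\le n/3-1$, so the error is at least $1-2^{1-2n/3}\ge 1/2$. Table~\ref{tab:overview} compares the two statements.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & \textbf{Input copies} & \textbf{Error at least} & \textbf{Sample complexity}\\
\hline
\cite{BCM26} & $t<\lfloor n/3\rfloor$ & $0.28-O(2^{-n/3})$ & $\Theta(n)$ for fixed $\epsilon\in(0,0.28)$\\
\hline
This work & any $t$ & $1-2^{t+2-n}$ & $n+O(1)$ for fixed $\epsilon\in(0,1)$\\
\hline
\end{tabular}
\caption{\textbf{Bounds for cloning stabilizer states.} The upper bounds in the last column come from the learners of~\cite{Mon17} and~\cite{CCLW26}, respectively.}
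\label{tab:overview}
\end{table}

\subsection{Techniques}

\paragraph{A channel creates no new frequencies.}
Consider the state with amplitudes proportional to $(-1)^{x^TAx}$, as a function of the binary matrix $A$. The Fourier frequencies of $t$ copies are the matrices $x_1x_1^T+\dots+x_tx_t^T$, which have rank at most $t$. By linearity, the purified output of a cloner has no other frequencies. The target, on the other hand, has as its frequency a sum of $t+1$ random terms $x_ix_i^T$. Since a global phase is free, the cloner may offset the target's frequencies by a fixed matrix $D$. Parseval and Cauchy--Schwarz show that it can do no better: its average fidelity is at most
\[
\max_D\ \Pr\big[\rank(D+x_1x_1^T+\dots+x_{t+1}x_{t+1}^T)\le t\big].
\]
This probability is small, because each term raises the rank unless $x_i$ falls into the current column space.

\paragraph{Comparison with the earlier proof.}
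The proof in~\cite{BCM26} has six components:
\begin{enumerate}\itemsep0pt
\item a reduction from cloning to a gap between optimal learning probabilities;
\item a bound on the success of any measurement by the dimension of a span;
\item a count of rank-deficient matrices, which bounds that dimension;
\item an explicit learner and its analysis, which yields the constant $0.28$;
\item a monotonicity lemma, since the gap is established at just one value of $t$;
\item a padding lemma for qubit numbers not divisible by three.
\end{enumerate}
Our only lemma is a rank estimate, which takes the place of the third item. One chain of inequalities, \eqref{eq:chain}, replaces the other five, and it handles all $n$ and $t$ at once.

\paragraph{Origin of the ideas.}
That $t$ copies involve only matrices of rank at most $t$ was observed in~\cite{BCM26}, for bipartite graph states. The Fourier expansion of general quadratic phase states underlies the learning bounds of~\cite{CCLW26}. Sorting a cloner by frequency shifts is familiar from phase-covariant cloning~\cite{DM03,HLVG26}, and tracking Fourier support in a hidden parameter is a standard tool for quantum oracles~\cite{Zha19,AMRS20}. The closest precedent for our Fourier step is due to Hao, Li, Liu and Zhan~\cite[Section~1.2.1]{HLLZ26}. They use shifted frequencies, in the language of compressed oracles, to bound the cloning fidelity when the phase function is uniformly random. Our contribution is to run such an argument on quadratic phases, where rank separates the input from the target \emph{under every shift}. No result from these papers is needed for the lower bound.

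\subsection{Directions for Future Work}

\paragraph{The critical window.}
Our bound says nothing for $t\ge n-2$. The optimal identification probability at $t=n+c$ is determined in~\cite{HL26}, and it would be interesting to know the corresponding curve for cloning.

\paragraph{Phases of higher degree.}
Cloning of hypergraph states is posed as an open problem in~\cite{BCM26}. Our Fourier step still applies if $xx^T$ is replaced by the vector of monomials of degree at most $d$. What it then needs is an analogue of Lemma~\ref{lem:rank}: a fixed shift of a sum of $t+1$ random such vectors should rarely be a sum of $t$ of them. We do not prove such an estimate here.

\section{Notation and Preliminaries}

\subsection{Channels and Trace Distance}

Every channel has a Stinespring form $\Lambda(\rho)=\tr_E(V\rho V^\dagger)$, where $V$ is an isometry into the output space tensored with an environment $E$. For a state $\rho$ and a pure state $\phi$, the measurement $\{\phi,I-\phi\}$ shows that
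\begin{equation}\label{eq:td}
\td(\rho,\phi)\ge 1-\tr(\phi\rho).
\end{equation}

\subsection{Fourier Analysis on Binary Matrices}

Ranks and column spaces ($\im$) of binary matrices are taken over $\F$. We write $\Sym_n$ for the additive group of symmetric matrices in $\F^{n\times n}$, with arbitrary diagonal. Expectations over $A$ are uniform over \emph{all} of $\F^{n\times n}$.

For $S\in\Sym_n$, put $\chi_S(A)=(-1)^{\sum_{i,j}A_{ij}S_{ij}}$. Then $\chi_S\chi_{S'}=\chi_{S+S'}$, and $\Ex_A\chi_S(A)=0$ unless $S=0$. Expanding the square therefore gives Parseval's identity: for vectors $u_S$ in any Hilbert space,
\begin{equation}\label{eq:parseval}
\Ex_A\Big\|\sum_{S\in\Sym_n}\chi_S(A)\,u_S\Big\|^2=\sum_{S\in\Sym_n}\|u_S\|^2 .
\end{equation}

\subsection{Stabilizer States and Quadratic Phases}

The set $\Stab_n$ is the orbit of $\ket{+}^{\otimes n}$ under the Clifford group. For $A\in\F^{n\times n}$, let
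\begin{equation}
\ket{\psi_A}=2^{-n/2}\sum_{x\in\F^n}(-1)^{x^TAx}\ket{x}.
\end{equation}
This is a stabilizer state: it arises from $\ket{+}^{\otimes n}$ by one $Z$ gate for each nonzero diagonal entry of $A$ and one $CZ$ gate for each nonzero off-diagonal entry.

We label a basis vector $\ket{x_1}\cdots\ket{x_k}$ by the matrix $X$ with columns $x_1,\dots,x_k$. Since $(-1)^{x^TAx}=\chi_{xx^T}(A)$ and $XX^T=\sum_ix_ix_i^T$,
\begin{equation}\label{eq:copies}
\ket{\psi_A}^{\otimes k}=2^{-nk/2}\sum_{X\in\F^{n\times k}}\chi_{XX^T}(A)\ket{X}.
\end{equation}

\section{Stabilizer State Cloning}

\subsection{Cloning Lower Bound}

\begin{theorem}[Formal Statement of Theorem~\ref{thm:informal}, Worst Case]\label{thm:main}
Let $n\ge1$ and $t\ge0$. Every channel $\Lambda$ from $nt$ to $n(t+1)$ qubits satisfies
\begin{equation}\label{eq:main}
\Ex_A\tr\big(\psi_A^{\otimes t+1}\Lambda(\psi_A^{\otimes t})\big)\le 2^{t+2-n}.
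\end{equation}
Consequently, $\err(\Stab_n,t,t+1)\ge 1-2^{t+2-n}$.
\end{theorem}

\begin{proof}
Put $p=2^{t+2-n}$. Below, $X$ ranges over the $K=2^{n(t+1)}$ matrices in $\F^{n\times(t+1)}$, and $S,D$ range over $\Sym_n$.

Let $V$ be a Stinespring isometry for $\Lambda$. Apply $V$ to~\eqref{eq:copies} with $k=t$, and expand the output register in the computational basis:
\begin{equation}\label{eq:output}
V\ket{\psi_A}^{\otimes t}=\sum_{X,S}\chi_S(A)\,\ket{X}\otimes v_{X,S},
\qquad
v_{X,S}=2^{-nt/2}\sum_{\substack{Y\in\F^{n\times t}\\ YY^T=S}}(\bra{X}\otimes I)V\ket{Y}.
\end{equation}
The vectors $v_{X,S}$ do not depend on $A$, and they vanish unless $\rank S\le t$. Since $V\ket{\psi_A}^{\otimes t}$ is a unit vector, \eqref{eq:parseval} gives $\sum_{X,S}\|v_{X,S}\|^2=1$. Now
\begin{equation}\label{eq:chain}
\begin{split}
\Ex_A\tr\big(\psi_A^{\otimes t+1}\Lambda(\psi_A^{\otimes t})\big)
&\overset{(a)}{=}\frac1K\,\Ex_A\Big\|\sum_{X,S}\chi_{S+XX^T}(A)\,v_{X,S}\Big\|^2\\
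&\overset{(b)}{=}\frac1K\sum_D\Big\|\sum_X v_{X,\,D+XX^T}\Big\|^2\\
&\overset{(c)}{\le}p\sum_{D}\sum_X\big\|v_{X,\,D+XX^T}\big\|^2\;=\;p .
\end{split}
\end{equation}
In $(a)$, we wrote the trace as $\|(\bra{\psi_A}^{\otimes t+1}\otimes I)V\ket{\psi_A}^{\otimes t}\|^2$ and inserted~\eqref{eq:copies} and~\eqref{eq:output}. Step $(b)$ is~\eqref{eq:parseval} after the substitution $D=S+XX^T$. Step $(c)$ is Cauchy--Schwarz: a nonzero term of the inner sum requires $\rank(D+XX^T)\le t$, and by Lemma~\ref{lem:rank} below this holds for at most $pK$ matrices $X$. The last equality undoes the substitution.

This proves~\eqref{eq:main}. Some $\psi_A$ is thus cloned with fidelity at most $p$, and hence, by~\eqref{eq:td}, with error at least $1-p$.
\end{proof}

\begin{lemma}\label{lem:rank}
For every $D\in\Sym_n$ and uniformly random $X\in\F^{n\times(t+1)}$,
\begin{equation}
\Pr\big[\rank(D+XX^T)\le t\big]\le 2^{t+2-n}.
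\end{equation}
\end{lemma}

\begin{proof}
We use a standard fact: if $M$ is symmetric and $x\notin\im M$, then $M'=M+xx^T$ has larger rank than $M$. To see it, choose $w$ with $w^TM=0$ and $w^Tx=1$. By symmetry $Mw=0$, so $M'w=x$. Thus $\im M'$ contains $x$, and hence also every column of $M=M'+xx^T$.

Let $x_1,\dots,x_{t+1}$ be the columns of $X$, and let $M_j=D+\sum_{i\le j}x_ix_i^T$. If $\rank M_{t+1}\le t$, there is a first index $j$ with $\rank M_j<j$, and $1\le j\le t+1$. For this index,
\[
\rank M_j\le j-1\le\rank M_{j-1}\le\rank M_j+1\le j .
\]
The rank did not increase at step $j$. So $x_j$ lies in $\im M_{j-1}$, and this space has dimension at most $j$. For each fixed $j$, that event has probability at most $2^{j-n}$, because $x_j$ is uniform and independent of $M_{j-1}$. A union bound gives $\sum_{j=1}^{t+1}2^{j-n}<2^{t+2-n}$.
\end{proof}

The test that exposes the cloner is efficient. A distinguisher who knows $A$ undoes the $Z$ and $CZ$ gates on each output copy and checks that every qubit is in the state $\ket+$. As in~\cite{BCM26}, the bound therefore also holds against polynomial-time distinguishers.

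\subsection{Average-Case Error and Sample Complexity}

The average-case statement follows from Clifford symmetry, which is used for the same purpose in~\cite{BCM26}.

\begin{corollary}[Formal Statement of Theorem~\ref{thm:informal}, Average Case]
For every channel $\Lambda$ from $nt$ to $n(t+1)$ qubits and uniformly random $\psi\in\Stab_n$,
\begin{equation}
\Ex_\psi\td\big(\Lambda(\psi^{\otimes t}),\psi^{\otimes t+1}\big)\ge1-2^{t+2-n}.
\end{equation}
\end{corollary}

\begin{proof}
Fix a Clifford unitary $C$. Consider the channel that applies $C$ to each input copy, runs $\Lambda$, and applies $C^\dagger$ to each output copy. By~\eqref{eq:main} for this channel, $\Lambda$ has average fidelity at most $2^{t+2-n}$ on the states $C\ket{\psi_A}$. If $C$ is uniformly random, then $C\ket{\psi_A}$ is uniform on $\Stab_n$. Average over $C$ and use~\eqref{eq:td}.
\end{proof}

For the matching upper bound, suppose that a learner identifies every stabilizer state from $t$ copies with failure probability at most $\delta$. Preparing $t+1$ copies of its answer gives a cloner with error at most $\delta$. Montanaro's learner~\cite{Mon17} uses $O(n)$ copies and fails with probability exponentially small in $n$, so Theorem~\ref{thm:main} recovers the conclusion $N_\epsilon(n)=\Theta(n)$ of~\cite{BCM26}. A more recent learner makes the two bounds meet.

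\begin{corollary}[Sample Complexity of Stabilizer Cloning]
Let $0<\epsilon<1$ and $\delta=\min\{\epsilon,1/16\}$. Then
\begin{equation}
n-2-\log_2\frac1{1-\epsilon}\;\le\;N_\epsilon(n)\;\le\;n+\Big\lceil\log_2\frac1\delta\Big\rceil+4 .
\end{equation}
In particular, $N_\epsilon(n)=n+O(1)$ for every fixed $\epsilon\in(0,1)$.
\end{corollary}

\begin{proof}
For the lower bound, rearrange $\epsilon\ge1-2^{t+2-n}$. For the upper bound, use the learner of Chang, Caro, Larocca and West~\cite[Theorem~1]{CCLW26}: for $0<\delta<1/8$, it identifies every state in $\Stab_n$ from $n+\lceil\log_2(1/\delta)\rceil+4$ copies with failure probability at most $\delta$.
\end{proof}

\end{document}
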